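# Critical exponents for bandwidth monotonicity of Wishart kernel density estimators on the cone of positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Gaussian kernel, enlarging the bandwidth never increases the $L^p$ distance between the density estimates of two samples. This is shown to fail for the Wishart kernel density estimator (KDE) on $d\times d$ positive definite matrices. The outcome for two bandwidths $b_1<b_2$ is governed by $\delta=1/b_1-1/b_2$. When $\delta$ is a non-integer smaller than $d-1$, the larger bandwidth can raise the highest peak of the estimate, and it can multiply $L^p$ distances by an arbitrarily large factor once $\max\{p,p/(p-1)\}$ exceeds an explicit critical exponent. The exponent is proved to be sharp for all such $\delta$ when $d=2$, and for $\delta\ge 2(d-1)/5$ in every dimension. In particular, for $2\times2$ matrices, the factor is bounded for every pair of bandwidths if and only if $4/3\le p\le4$. The $L^2$ distance always decreases. The proofs rest on an $L^p$ version of Gindikin's theorem, obtained from Fourier decoupling and from local smoothing for the wave equation.

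**Keywords:** Bandwidth, decoupling, Fourier multiplier, Gindikin set, Riesz distribution, smoothing, Wishart kernel

**2020 MSC:** Primary: 62G07. Secondary: 42B15, 43A85, 62H10

## 1. Introduction

Realized covariance matrices and diffusion tensors take their values in the cone $\mathcal S_{++}^d$ of positive definite matrices. To estimate a density on this cone, Belzile et al. (2025) average Wishart kernels with $1/b+d+1$ degrees of freedom, where $b$ is the bandwidth. Related estimators were introduced by Li et al. (2020) and Ouimet (2022), and Ouimet (2026) based a two-sample test on the $L^2$ distance between two Wishart KDEs. The bandwidth is treated as a continuous control on the amount of smoothing.

### 1.1. The monotonicity problem

For the Gaussian kernel, this interpretation is exact. The estimate at a larger bandwidth is the convolution of the estimate at a smaller one with a probability density. Its highest peak therefore cannot rise, and the estimates from two samples cannot move apart in any $L^p$ norm. The same property underlies the multimodality test of Silverman (1981) and the scale-space methods of Chaudhuri and Marron (2000).

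*Does a larger bandwidth also make the Wishart KDE smoother?* The question appears not to have been raised. The answer depends on the norm, and on whether the difference $\delta$ between the two numbers of degrees of freedom is an integer.

Consider $3\times3$ matrices. Going from $b=1/11$ to $b=1/10$ is an averaging operation. Going from $b=1/11.5$ to $b=1/10$ is a larger step, yet it can multiply the $L^p$ distance between two estimates by an arbitrarily large factor if $p>20$ or $p<20/19$. The factor is bounded if $20/19<p<20$, and it is less than one if $p=2$.

### 1.2. Overview of the literature

The role of the integers goes back to Gindikin (1975). For $\delta>0$, the function $\xi\mapsto\det(I_d+i\xi)^{-\delta/2}$ is the Fourier transform of a positive measure exactly when $\delta$ belongs to
$$\mathcal G_d=\{1,\dots,d-1\}\cup(d-1,\infty).$$
Sokal (2011) proved that, for other $\delta>0$, the associated Riesz distribution is not even a signed measure. Rösler and Voit (2018) found the same gaps for matrix beta distributions and Sonine integrals. For $\delta\in\mathcal G_d$, the averaging identity used below is a form of the classical Wishart–beta factorization (Olkin and Rubin, 1964; Uhlig, 1994). The corresponding fractional integrals are treated by Ournycheva (2008).

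Those results concern measures, and hence the exponents $p\in\{1,\infty\}$. For intermediate $p$, complex interpolation shows that the above function is an $L^p$ Fourier multiplier when $\delta>(d-1)|1-2/p|$. In the example of Section 1.1, this gives only $8/7<p<8$. Multiplier problems on symmetric cones were studied by Békollé et al. (2004) and by Ballesta Yagüe and Garrigós (2024), but no sharp range for this function seems to be available when $d\ge3$ and $\delta\notin\mathcal G_d$.

Two deep results are used here. One is the local smoothing theorem of Guth et al. (2020), from which the multiplier bound for $d=2$ follows by a standard argument. The other is the decoupling theorem for quadratic forms of Guo et al. (2023). The use of decoupling for multipliers is due to Wolff (2000), and the passage from a quadratic manifold to a cone follows Pramanik and Seeger (2007) and Bourgain and Demeter (2015). The new steps are the reduction of the bandwidth problem to a convolution inequality, an obstruction for each matrix rank, and an induction on the rank that matches these obstructions.

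### 1.3. Outline

Notation is set in Section 2, and the results are stated in Section 3. They are proved in Section 4 with the help of five lemmas, which occupy Section 5. Section 6 lists open problems.

## 2. Definitions and notation

Let $\mathcal S^d$ be the space of real symmetric $d\times d$ matrices, ordered by $\preceq$, and abbreviate $\Omega=\mathcal S_{++}^d$. For matrices, $|\cdot|$ is the determinant, $\|\cdot\|$ is the spectral norm, and $\mathrm{etr}=\exp\circ\,\mathrm{tr}$. Put
$$r(d)=d(d+1)/2,\qquad c=(d+1)/2,\qquad [k]=\{1,\dots,k\},$$
and let $\Gamma_d(a)=\pi^{d(d-1)/4}\prod_{j=1}^d\Gamma\{a-(j-1)/2\}$. The norms $\|\cdot\|_p$ refer to the Lebesgue measure $\mathrm dS=\prod_{i\le j}\mathrm dS_{ij}$. For $p\in[1,\infty]$, the conjugate exponent is $p'$, and
$$q=\max(p,p').$$
The notation $u\ll v$ means $u\le Cv$, with $C$ depending only on fixed parameters.

For $a>0$ and a finitely supported signed measure $\mu$ on $\Omega$, define
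$$\kappa_a(S;X)=|X|^a|S|^{-a-c}\,\mathrm{etr}(-S^{-1}X),\qquad \kappa_a\mu=\int\kappa_a(\,\cdot\,;X)\,\mu(\mathrm dX).$$
Let $K_{\nu,\Sigma}$ be the Wishart density. The Wishart KDE of a sample $\mathfrak X_1,\dots,\mathfrak X_n$ with empirical measure $\mu_n$ is
$$\hat f_b(S)=\frac1n\sum_{t=1}^nK_{1/b+d+1,\,bS}(\mathfrak X_t)=\frac{(\kappa_a\mu_n)(S/a)}{\Gamma_d(a+c)},\qquad a=\frac1{2b}.\tag{2.1}$$
It is integrable exactly when $b(d-1)<1$. Its integral is then $\mathcal I(b)=a^{r(d)}\Gamma_d(a)/\Gamma_d(a+c)$, whatever the sample. For instance, $\mathcal I(b)=1/(1-b^2)$ when $d=2$.

From now on, $0<b_1<b_2$ and $b_2(d-1)<1$. Set
$$\delta=1/b_1-1/b_2,\qquad \alpha=\delta/2,\qquad a=1/(2b_2),$$
so that $1/(2b_1)=a+\alpha$ and $a>(d-1)/2$. The *amplification factor* is
$$\Lambda_p=\sup\frac{\|\hat f_{b_2}-\hat g_{b_2}\|_p}{\|\hat f_{b_1}-\hat g_{b_1}\|_p},$$
where $\hat f_b$ and $\hat g_b$ are the KDEs of two finite samples, and the supremum runs over all pairs of samples with different empirical measures.

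Let $\mathcal B_p=L^p(\Omega)$ for $p<\infty$, and let $\mathcal B_\infty=C_0(\Omega)$. Because
$$\kappa_a(S;X)=|X|^{-c}\kappa_a(X^{-1/2}SX^{-1/2};I_d),\tag{2.2}$$
the map $X\mapsto\kappa_a(\,\cdot\,;X)$ is continuous from $\Omega$ to $\mathcal B_p$. The same holds for $\kappa_{a+\alpha}$.

For $\mathrm{Re}\,z>(d-1)/2$, the *Riesz distribution* $R_z=R_z^{(d)}$ has density $|Y|^{z-c}/\Gamma_d(z)$ on $\Omega$. The following facts are in Faraut and Korányi (1994, Chapter VII). The map $z\mapsto R_z$ extends to an entire family of tempered distributions supported in $\overline\Omega$. For $\mathrm{Re}\,Z\in\Omega$ and invertible $g$,
$$\langle R_z,\mathrm{etr}(-Z\,\cdot)\rangle=|Z|^{-z},\qquad \langle R_z,\phi(g\cdot g^\top)\rangle=|gg^\top|^{-z}\langle R_z,\phi\rangle,\tag{2.3}$$
where the holomorphic branch of $\log|Z|$ that is real on $\Omega$ is used. Finally, $R_\alpha$ is a positive measure if $\delta\in\mathcal G_d$.

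Write $W\phi(Q)=\langle R_\alpha,\phi(Q+\cdot)\rangle$. *Property* $(\mathrm R_p)$ is said to hold if
$$\Big|\int\psi\,W\phi\Big|\ll\|\psi\|_p\|\phi\|_{p'}$$
for all smooth $\psi,\phi$ supported in a fixed ball of $\mathcal S^d$. By translation and (2.3), the choice of ball is immaterial. Replacing $(\psi,\phi)$ by $(\phi(-\,\cdot),\psi(-\,\cdot))$ leaves the integral unchanged, so $(\mathrm R_p)$ and $(\mathrm R_{p'})$ are equivalent.

The norm of a function $u$ as a Fourier multiplier on $L^q(\mathcal S^d)$ is denoted by $\|u\|_{M_q}$. It is submultiplicative and invariant under invertible linear changes of variable. For functions supported in a fixed compact set, $\|u\|_{M_q}\ll\|u\|_{C^{r(d)+1}}$.

## 3. Main results

The central result concerns increments outside the Gindikin set, that is, non-integer $\delta\in(0,d-1)$. For these, define
$$q_d(\delta)=\min_{k\in[d-1],\ k>\delta}\ \frac{k(2d-k+1)}{(d-k)(k-\delta)}.$$

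**Theorem 3.1 (Critical exponent).** *Suppose that $\delta\notin\mathcal G_d$, and let $p\in[1,\infty]$.*

*(a) If $q>q_d(\delta)$, then $\Lambda_p=\infty$.*

*(b) If $q<q_d(\delta)$, then $\Lambda_p<\infty$, provided that $d=2$ or*
$$\delta>(d-1)(1/2-1/q).\tag{3.1}$$

*(c) Condition (3.1) follows from $q<q_d(\delta)$ whenever $\delta\ge2(d-1)/5$ or $q\ge10$.*

**Remark 3.2.** One has $q_2(\delta)=4/(1-\delta)$. Together with Theorem 3.8(a), this shows that, for $d=2$, the factor $\Lambda_p$ is finite for all pairs of bandwidths if and only if $4/3\le p\le4$. For $d=3$ and non-integer $\delta\in[4/5,2)$, the critical exponent is $10/(2-\delta)$. It stays near $10$ as $\delta$ approaches $1$, although $\Lambda_p$ is finite for every $p$ at $\delta=1$.

**Remark 3.3.** The theorem does not decide the endpoint $q=q_d(\delta)$. For $d\ge3$, it also leaves open the exponents $q<q_d(\delta)$ that violate (3.1). All of these have $\delta<2(d-1)/5$ and $q<10$.

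**Remark 3.4.** The proof establishes the same statements with $\Lambda_p$ replaced by the $L^p$ multiplier norm of $|I_d+i\xi|^{-\delta/2}$. This is the $L^p$ version of Gindikin's theorem mentioned in the abstract.

Unbounded amplification requires neither specially arranged observations nor observations that approach the boundary. The next result applies, in particular, to iid and to stationary strongly mixing sequences.

**Proposition 3.5 (Stationary samples).** *Suppose that $\Lambda_p=\infty$, and let $L>0$. There are densities $f,g\in C_c^\infty(\Omega)$ with the following property. If the two samples are the first $n$ terms of stationary ergodic sequences with marginal densities $f$ and $g$, then almost surely, for all large $n$,*
$$\|\hat f_{b_2}-\hat g_{b_2}\|_p>L\,\|\hat f_{b_1}-\hat g_{b_1}\|_p.$$

In $L^2$, monotonicity holds without exception, and the restriction $b_2(d-1)<1$ can be dropped.

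**Theorem 3.6 (Contraction in $L^2$).** *Let $h(x)=\prod_{j=1}^dx^{j/2}\,\Gamma(x+1/2)/\Gamma\{x+(j+1)/2\}$. For every $d$ and all $0<b_1<b_2$,*
$$\Lambda_2\le h(a)/h(a+\alpha)<1.$$

**Remark 3.7.** Consequently, the two-sample statistic of Ouimet (2026), computed with a common bandwidth, is strictly decreasing in that bandwidth unless the two empirical measures coincide.

The last theorem includes a statement about a single sample. The highest peak is guaranteed not to rise exactly when $\delta\in\mathcal G_d$.

**Theorem 3.8 (Height of the highest peak).**

*(a) If $\delta\in\mathcal G_d$, then $\max\hat f_{b_2}\le\max\hat f_{b_1}$ for every sample, and $\Lambda_p\le\{\mathcal I(b_2)/\mathcal I(b_1)\}^{1/p}$ for every $p\in[1,\infty]$.*

*(b) If $\delta\notin\mathcal G_d$, there is a density $f\in C_c^\infty(\Omega)$ such that, for every stationary ergodic sequence with marginal density $f$, almost surely $\max\hat f_{b_2}>\max\hat f_{b_1}$ for all large $n$.*

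## 4. Proofs

### 4.1. Proof of Theorem 3.1

For $k\in[d-1]$, put
$$\delta_k(q)=k-\frac{k(2d-k+1)}{(d-k)q}.\tag{4.1}$$
Then $q>q_d(\delta)$ means that $\delta<\delta_k(q)$ for some $k$, and $q<q_d(\delta)$ means that $\delta>\delta_k(q)$ for every $k$.

If $\Lambda_p<\infty$, then $(\mathrm R_p)$ holds by Lemma 5.1, and Lemma 5.2 gives $\delta\ge\delta_k(q)$ for all $k$. This proves (a).

Under the assumptions of (b), $q$ is finite and $|I_d+i\xi|^{-\alpha}$ is an $L^q$ multiplier, by Lemma 5.4 or Lemma 5.5. Let $e(Y)=\mathrm{etr}(-Y)$. By (2.3), this multiplier is the Fourier transform of $eR_\alpha$. Since
$$\int\psi\,W\phi=\int(\phi/e)\,\{(eR_\alpha)*(e\psi)\},$$
property $(\mathrm R_q)$ holds, and hence so does $(\mathrm R_p)$. Lemma 5.1 yields $\Lambda_p<\infty$.

For (c), take $m=\lceil d/3\rceil$, $k=d-m$ and $x=3m-d\in\{0,1,2\}$. The difference $\delta_k(q)-(d-1)(1/2-1/q)$ is affine in $1/q$. Its values at $1/q=0$ and $1/q=1/10$ are
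$$k-\frac{d-1}2\ge0\qquad\text{and}\qquad\frac{2m+x-x^2}{10m}\ge0.$$
Thus $\delta>\delta_k(q)$ implies (3.1) when $q\ge10$. When $q<10$, the right-hand side of (3.1) is less than $2(d-1)/5$. ∎

### 4.2. Proof of Proposition 3.5

For $v\in C_c^\infty(\Omega)$, write
$$T_bv(S)=\int_\Omega K_{1/b+d+1,\,bS}(X)\,v(X)\,\mathrm dX.$$
Choose two samples for which the ratio defining $\Lambda_p$ exceeds $L$, and replace their point masses by narrow smooth bumps. By the continuity noted after (2.2), the resulting densities satisfy
$$\|T_{b_2}(f-g)\|_p>L\,\|T_{b_1}(f-g)\|_p.\tag{4.2}$$
Birkhoff's theorem holds for integrable functions with values in a separable Banach space (Krengel, 1985, Section 4.2). Hence $\hat f_b\to T_bf$ and $\hat g_b\to T_bg$ in $\mathcal B_p$, almost surely, for $b\in\{b_1,b_2\}$. The claim follows from (4.2). ∎

### 4.3. Proof of Theorem 3.6

For $s\in\mathbb C^d$, let $\Delta_s(P)=\prod_j(P_j/P_{j-1})^{s_j}$, where $P_j$ is the $j$th leading principal minor of $P$ and $P_0=1$. Put $\rho_j=(2j-d-1)/4$. The Helgason–Fourier transform of a function $F$ on $\Omega$ is
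$$\widetilde F(\lambda,H)=\int_\Omega F(P)\,\Delta_{\rho+i\lambda}(H^\top PH)\,|P|^{-c}\,\mathrm dP,\qquad(\lambda,H)\in\mathbb R^d\times O(d).$$
The Plancherel theorem (Terras, 2016, Section 1.3) provides a positive measure $\varpi$ such that $\int|F(P)|^2|P|^{-c}\,\mathrm dP=\int|\widetilde F|^2\,\mathrm d\varpi$ for $F\in C_c^\infty(\Omega)$. By truncation, the identity extends to smooth $F$ for which the left-hand side is finite and the transform converges absolutely.

Let $\mu$ be the difference of the two empirical measures, and take $F(P)=|P|^{-c/2}(\kappa_a\mu)(P^{-1})$. Inversion has Jacobian $|P|^{-2c}$, so $\int|F(P)|^2|P|^{-c}\,\mathrm dP=\|\kappa_a\mu\|_2^2$. For $\mathrm{Re}\,s_j>(j-1)/2$, one has the absolutely convergent integral
$$\int_\Omega\mathrm{etr}(-PX)\Delta_s(P)|P|^{-c}\,\mathrm dP=\pi^{d(d-1)/4}\Delta_s(X^{-1})\prod_{j=1}^d\Gamma\{s_j-(j-1)/2\};$$
see Faraut and Korányi (1994, Section VII.1). With $s_j=a+c/2+\rho_j+i\lambda_j$, it gives
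$$\widetilde F(\lambda,H)=\pi^{d(d-1)/4}\,\Phi(\lambda,H)\prod_{j=1}^d\Gamma(a+1/2+i\lambda_j),$$
where $\Phi(\lambda,H)=\int|X|^{-c/2}\Delta_{\rho+i\lambda}(H^\top X^{-1}H)\,\mu(\mathrm dX)$ does not involve $a$. By (2.1),
$$\|\hat f_{b_2}-\hat g_{b_2}\|_2^2=h(a)^2\int|\Phi|^2\prod_{j=1}^d\left|\frac{\Gamma(a+1/2+i\lambda_j)}{\Gamma(a+1/2)}\right|^2\mathrm d\varpi.$$
The same formula holds for $b_1$, with $a+\alpha$ in place of $a$. The function
$$x\mapsto|\Gamma(x+iy)/\Gamma(x)|^2=\prod_{l\ge0}\{1+y^2/(x+l)^2\}^{-1}$$
is nondecreasing on $(0,\infty)$, so $\Lambda_2\le h(a)/h(a+\alpha)$.

It remains to show that $h$ is strictly increasing. Let $\Psi=\Gamma'/\Gamma$. The increment $\Psi(y+1/2)-\Psi(y)$ is strictly decreasing in $y$, and its values at $x$ and $x+1/2$ add up to $1/x$. It is therefore less than $1/(2x)$ for $y\ge x+1/2$. Summing $j$ increments gives $\Psi\{x+(j+1)/2\}-\Psi(x+1/2)<j/(2x)$, whence $(\log h)'>0$. ∎

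### 4.4. Proof of Theorem 3.8

(a) Here $R_\alpha$ is a positive measure. The first formula in (2.3), with $Z=S^{-1/2}XS^{-1/2}$, gives
$$\kappa_a(S;X)=\int\kappa_{a+\alpha}\{S^{1/2}(I_d+Y)^{-1}S^{1/2};X\}\,|I_d+Y|^{-a-\alpha-c}\,R_\alpha(\mathrm dY).$$
Integration in $X$ shows that $|I_d+Y|^{-a-\alpha-c}R_\alpha(\mathrm dY)$ has mass $\Gamma_d(a+c)/\Gamma_d(a+\alpha+c)$. Let $\mathfrak Y$ follow the normalized measure, and set $\mathfrak U=(1+\alpha/a)(I_d+\mathfrak Y)^{-1}$. By (2.1),
$$\hat f_{b_2}=\mathcal M\hat f_{b_1},\qquad\text{where }\ \mathcal MF(S)=\mathsf E\,F(S^{1/2}\mathfrak US^{1/2}).$$
This proves the claim about maxima, as well as $\Lambda_\infty\le1$.

The law of $\mathfrak U$ is orthogonally invariant, so $\mathcal MF(gg^\top)=\mathsf E\,F(g\mathfrak Ug^\top)$. Moreover, $|S|^{-c}\mathrm dS$ is the image under $g\mapsto gg^\top$ of a Haar measure of $\mathrm{GL}_d(\mathbb R)$, which is invariant on both sides. Thus $\int\mathcal MF=\mathsf E(|\mathfrak U|^{-c})\int F$ for $F\ge0$. Taking $F=\hat f_{b_1}$ identifies the constant as $\mathcal I(b_2)/\mathcal I(b_1)$. Jensen's inequality, $|\mathcal MF|^p\le\mathcal M(|F|^p)$, now gives the bound on $\Lambda_p$.

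(b) By Theorem 3.1(a), $\Lambda_\infty=\infty$. By (4.2), there exist $v\in C_c^\infty(\Omega)$ and $S_0\in\Omega$ with $\|T_{b_1}v\|_\infty\le1$ and $T_{b_2}v(S_0)\ge3$. Let $\varepsilon=1/\|v\|_\infty$. The Wishart kernel is a probability density in $X$. One can therefore choose $\zeta\in C_c^\infty(\Omega)$, with $0\le\zeta\le1$ and $\zeta=1$ on the support of $v$, such that $T_{b_2}\zeta(S_0)\ge1-\varepsilon$. Then $\zeta+\varepsilon v\ge0$, and
$$\max T_{b_1}(\zeta+\varepsilon v)\le1+\varepsilon<1+2\varepsilon\le T_{b_2}(\zeta+\varepsilon v)(S_0).$$
Take $f$ proportional to $\zeta+\varepsilon v$, and use the almost sure convergence $\hat f_b\to T_bf$ in $\mathcal B_\infty$. ∎

## 5. Technical lemmas

The first lemma reduces the bandwidth problem to a local convolution inequality that involves only $\delta$.

**Lemma 5.1.** *If $p\in[1,\infty]$ and $\Lambda_p<\infty$, then $(\mathrm R_p)$ holds. The converse is true for $p\in(1,\infty)$.*

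**Proof.** For $\phi\in C_c^\infty(\Omega)$, define on $\Omega$
$$U\phi(Q)=|Q|^a\,W(|\cdot|^{-a-\alpha}\phi)(Q).$$
Because $R_\alpha$ is supported in $\overline\Omega$, this function vanishes unless $Q\preceq S$ for some $S$ in the support of $\phi$. It is therefore bounded and has bounded support. The key identity is
$$\int_\Omega\kappa_a(S;X)\,\phi(S)\,\mathrm dS=\int_\Omega\kappa_{a+\alpha}(Q;X)\,U\phi(Q)\,\mathrm dQ.\tag{5.1}$$
Suppose first that $\alpha>(d-1)/2$. The substitution $Q^{-1}=S^{-1}+Y$ has $\mathrm dQ=|Q|^{2c}\mathrm dY$ and $|S-Q|=|S||Q||Y|$, and it gives
$$\int_{0\prec Q\prec S}\frac{|S-Q|^{\alpha-c}}{\Gamma_d(\alpha)}\,|Q|^{-\alpha-c}\,\mathrm{etr}(-Q^{-1}X)\,\mathrm dQ=|S|^{\alpha-c}|X|^{-\alpha}\,\mathrm{etr}(-S^{-1}X).$$
Identity (5.1) then follows from Fubini's theorem. Its right-hand side is entire in $\alpha$, since $|Q|^{-\alpha-c}\mathrm{etr}(-Q^{-1}X)$ is bounded on bounded subsets of $\Omega$, locally uniformly in $\alpha$. Thus (5.1) holds for all $\alpha>0$.

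*Necessity.* Suppose that $\Lambda_p<\infty$. By (2.1) and rational approximation of the weights,
$$\|\kappa_a\mu\|_p\ll\|\kappa_{a+\alpha}\mu\|_p\tag{5.2}$$
for all finitely supported $\mu$ of total mass zero. To remove the last restriction, subtract from a general $\mu$ the mass $\mu(\Omega)$ placed at $sI_d$. If $p>1$, let $s\to\infty$; by (2.2), the norms of the subtracted terms are proportional to $s^{-r(d)/p'}$. If $p=1$, take $s=1$ and use $|\mu(\Omega)|\ll\|\kappa_{a+\alpha}\mu\|_1$.

The functions $\kappa_{a+\alpha}\mu$ are dense in $\mathcal B_p$. Indeed, a continuous functional that annihilates them is given by a measure $\vartheta$ with
$$\int|S|^{-a-\alpha-c}\,\mathrm{etr}(-S^{-1}X)\,\vartheta(\mathrm dS)=0\qquad(X\in\Omega),$$
the integral being absolutely convergent. Uniqueness of Laplace transforms forces $\vartheta=0$. Since $U\phi\in L^1\cap L^\infty$, it follows from (5.1) and (5.2) that $|\int F\,U\phi|\ll\|F\|_p\|\phi\|_{p'}$ for every $F\in\mathcal B_p$. Now take $F$ and $\phi$ supported in a closed ball inside $\Omega$. There, the powers of the determinant are smooth and bounded above and below, so $(\mathrm R_p)$ follows.

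*Sufficiency.* Assume $(\mathrm R_p)$, and put $s=p'$. Choose a nonzero, nonnegative, orthogonally invariant $\chi\in C_c^\infty(\Omega)$ supported in $\{I_d/2\preceq Q\preceq I_d\}$, and set $\chi_Z(Q)=\chi(Z^{-1/2}QZ^{-1/2})$. The integrals of $\chi_Z(Q)$ and $\chi_Z(Q)^s$ against $|Z|^{-c}\mathrm dZ$ are finite and independent of $Q$. Normalize the first to be $1$. Then
$$U\phi(Q)=\int_{Z\succeq Q}u_Z(Q)\,\frac{|Q|^a}{|Z|^a}\,|Z|^{-c}\,\mathrm dZ,\qquad u_Z=|Z|^a\,W(|\cdot|^{-a-\alpha}\chi_Z\phi),$$
because $u_Z(Q)=0$ unless $Q\preceq Z$.

By $(\mathrm R_p)$ and the second formula in (2.3),
$$\|Wv\|_{L^s(\Omega)}\ll|Z|^\alpha\|v\|_s$$
for smooth $v$ supported in $\{0\preceq Q\preceq Z\}$, uniformly in $Z$. On the support of $\chi_Z$, one has $|Q|\ge2^{-d}|Z|$. Hence $\|u_Z\|_{L^s(\Omega)}\ll\|\chi_Z\phi\|_s$.

The measure against which $u_Z(Q)$ is integrated is dominated by $|Z|^{-c}\mathrm dZ$. Its mass equals $\int_{0\prec V\preceq I_d}|V|^{a-c}\mathrm dV$, which is finite because $a>(d-1)/2$. By Jensen's inequality,
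$$\|U\phi\|_s^s\ll\int\|u_Z\|_{L^s(\Omega)}^s|Z|^{-c}\,\mathrm dZ\ll\int\|\chi_Z\phi\|_s^s\,|Z|^{-c}\,\mathrm dZ\ll\|\phi\|_s^s.$$
Together with (5.1), this gives (5.2), and so $\Lambda_p<\infty$. ∎

The second lemma extracts one obstruction from the matrices of each rank. For $p\in\{1,\infty\}$, it recovers the real symmetric case of the theorem of Sokal (2011) for $\delta>0$.

**Lemma 5.2.** *If $\delta$ is not an integer and $(\mathrm R_p)$ holds, then $\delta\ge\delta_k(q)$ for every $k\in[d-1]$.*

**Proof.** By the symmetry between $p$ and $p'$, assume that $p\le2$. Let $m=d-k$. Write a symmetric matrix as $(A,B,C)$, where $A\in\mathcal S^k$ and $C\in\mathcal S^m$ are the diagonal blocks and $B$ is the upper right block. Put $G(A,B)=B^\top A^{-1}B$. For test functions supported in $\{A\succ0\}$,
$$\langle R_\alpha,\phi\rangle=\frac{\pi^{-km/2}}{\Gamma_k(\alpha)}\iint|A|^{\alpha-c}\,\big\langle R^{(m)}_{\alpha-k/2},\,\phi\{A,B,G(A,B)+\cdot\}\big\rangle\,\mathrm dA\,\mathrm dB.\tag{5.3}$$
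For large $\alpha$, this follows from the Schur determinant formula and $\Gamma_d(\alpha)=\pi^{km/2}\Gamma_k(\alpha)\Gamma_m(\alpha-k/2)$. It extends to all $\alpha$ by analytic continuation. The prefactor is nonzero because $2\alpha$ is not an integer.

By (2.3), $R^{(m)}_{\alpha-k/2}\ne0$. Choose a test function $\phi(A,B,C)=\phi_1(A,B)\phi_2(C)$ with $\int\phi_1=1$ and $\langle R^{(m)}_{\alpha-k/2},\phi_2\rangle=1$. Let $\phi_\varepsilon=\phi(\cdot/\varepsilon)$ and
$$D=r(d)-r(m)=k(2d-k+1)/2.$$
Take $Y=(A,B,G(A,B)+\varepsilon N)$, with $(A,B,N)$ near $(I_k,0,0)$ and $\varepsilon$ small. By (5.3) and homogeneity, $W\phi_\varepsilon(-Y)$ is a fixed nonzero multiple of
$$\varepsilon^{D+m(\alpha-k/2)}\iint|A+\varepsilon A'|^{\alpha-c}\phi_1(A',B')\,\big\langle R^{(m)}_{\alpha-k/2},\phi_2(G_\varepsilon-N+\cdot)\big\rangle\,\mathrm dA'\,\mathrm dB',$$
where $G_\varepsilon=\{G(A+\varepsilon A',B+\varepsilon B')-G(A,B)\}/\varepsilon$.

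The quotient $G_\varepsilon$ extends continuously to $\varepsilon=0$, where it vanishes if $B=0$. The double integral is thus continuous in $(\varepsilon,A,B,N)$ and equals $1$ at $(0,I_k,0,0)$. Consequently, $|W\phi_\varepsilon|\gg\varepsilon^{D+m(\alpha-k/2)}$ on a set of measure $\gg\varepsilon^{r(m)}$ inside a fixed ball. Property $(\mathrm R_{p'})$ gives
$$\varepsilon^{D+m(\alpha-k/2)+r(m)/p}\ll\|\phi_\varepsilon\|_p\ll\varepsilon^{r(d)/p}.$$
Letting $\varepsilon\downarrow0$ yields $m(\alpha-k/2)+D/q\ge0$, which is the claim. ∎

The third lemma assembles multipliers supported near the matrices of a given rank. Fix $q\in[2,\infty)$, $k\in[d-1]$, $m=d-k$, and a diagonal $m\times m$ matrix $J$ with diagonal entries $\pm1$. With $\delta_k$ as in (4.1), put
$$\gamma_k=\frac m2\max\{k(1/2-1/q),\ \delta_k(q)\}.$$
A matrix $\xi\in\mathcal S^d$ whose upper left $m\times m$ block is invertible has coordinates $(A,w,\sigma)\in\mathcal S^m\times\mathbb R^{m\times k}\times\mathcal S^k$, defined by
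$$\xi=\begin{pmatrix}A&Aw\\w^\top A&w^\top Aw+\sigma\end{pmatrix}.$$
Its rank is $m+\mathrm{rank}\,\sigma$. For $\tau\in\{4^{-1},4^{-2},\dots\}$ and an integer $j\ge0$, let $\mathcal P_j$ be the partition of $[-1/2,1/2]^{m\times k}$ into cubes of side $\tau^{j/2}$. For $\theta\in\mathcal P_j$, with center $w_\theta$ and concentric double $2\theta$, define
$$\Pi_\theta=\{\xi:\|A-J\|\le\tau,\ w\in2\theta,\ \|\sigma\|\le\tau^j\},\qquad g_\theta=\begin{pmatrix}I_m&w_\theta\\0&\tau^{j/2}I_k\end{pmatrix}.$$
In coordinates, the linear map $\xi=g_\theta^\top\xi'g_\theta$ reads
$$A=A',\qquad w=w_\theta+\tau^{j/2}w',\qquad\sigma=\tau^j\sigma'.\tag{5.4}$$
It carries $\Pi$, the single set of level $j=0$, onto $\Pi_\theta$.

**Lemma 5.3.** *For every $\eta>0$, there is a $\tau$ such that, uniformly over $j\ge0$ and over multipliers $u_\theta$ supported in $\Pi_\theta$,*
$$\Big\|\sum_{\theta\in\mathcal P_j}u_\theta\Big\|_{M_q}\ll\tau^{-j(\gamma_k+\eta)}\max_{\theta\in\mathcal P_j}\|u_\theta\|_{M_q}.$$

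**Proof.** *Step 1: the quadratic model.* An $N$-tuple $\mathbf Q$ of quadratic forms on $\mathbb R^D$ is called non-degenerate if the following holds. Any $N'$ independent linear combinations of the forms, restricted to any subspace of codimension $\ell$, together depend on at least $N'D/N-2\ell$ variables in every linear coordinate system. For such a tuple, Corollary 1.4 of Guo et al. (2023) gives, for each $\eta>0$,
$$\Big\|\sum_\theta F_\theta\Big\|_q\le C_\eta\,\tau^{-(\beta+\eta)/2}\Big(\sum_\theta\|F_\theta\|_q^q\Big)^{1/q},\qquad\beta=\max\Big\{\frac D2-\frac Dq,\ D-\frac{2D+2N}q\Big\}.\tag{5.5}$$
Here the cubes $\theta$ have side $\tau^{1/2}$ and partition a unit cube, and $F_\theta$ has Fourier support within distance $C_0\tau$ of the graph of $\mathbf Q$ over $2\theta$. Any fixed $C_0$ is allowed, as one sees by splitting the cubes into boundedly many separated families and using coarser grids.

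Take $\mathbf Q(w)=w^\top Jw$, so that $D=mk$, $N=r(k)$ and $\beta=2\gamma_k$. Its linear combinations are the forms $w\mapsto\mathrm{tr}(Tw^\top Jw)$ with $T\in\mathcal S^k$, and such a form has rank $m\cdot\mathrm{rank}\,T$.

Let $\mathcal T\subseteq\mathcal S^k$ be a subspace of dimension $N'\ge1$ and maximal rank $\varrho$. A standard argument bounds $N'$. After a congruence, $\mathcal T$ contains $T_0=\mathrm{diag}(J_0,0)$, where $J_0$ is a $\varrho\times\varrho$ diagonal matrix of signs. For $T\in\mathcal T$ and small $s$, the Schur complement of $T_0+sT$ must vanish:
$$sT_{22}-s^2T_{12}^\top(J_0+sT_{11})^{-1}T_{12}=0.$$
Hence $T_{22}=0$ and $T_{12}^\top J_0T_{12}=0$. As $T$ varies, each column of $T_{12}$ ranges over a subspace on which the form $J_0$ vanishes, and such a subspace has dimension at most $\varrho/2$. Therefore
$$N'\le r(\varrho)+(k-\varrho)\varrho/2=\varrho(k+1)/2.$$
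So $\mathcal T$ yields a form of rank $m\varrho\ge N'D/N$. Restriction to codimension $\ell$ lowers this rank by at most $2\ell$. Thus $\mathbf Q$ is non-degenerate.

*Step 2: iteration.* It is claimed that, if $\tau$ is small enough and each $F_\theta$ has Fourier support in $\Pi_\theta$, then
$$\Big\|\sum_{\theta\in\mathcal P_j}F_\theta\Big\|_q\le\tau^{-j(\gamma_k+\eta)}\Big(\sum_{\theta\in\mathcal P_j}\|F_\theta\|_q^q\Big)^{1/q}.\tag{5.6}$$
Let $j=1$. For $\xi\in\Pi_\theta$, the linear coordinates $(J\xi_{12},\xi_{22})=(JAw,\,w^\top Aw+\sigma)$ lie within $C_0\tau$ of $(w,\mathbf Q(w))$, where $C_0$ depends only on $d$. Apply (5.5) with the variable dual to $A$ held fixed, and then integrate in that variable. This gives (5.6) once $C_\eta\tau^{\eta/2}\le1$.

If $\theta'\in\mathcal P_{j+1}$ lies in $\theta\in\mathcal P_j$, then $\Pi_{\theta'}\subseteq\Pi_\theta$. By (5.4), these sets $\Pi_{\theta'}$ are the images of the sets of level $1$ under a single linear map. So (5.6) follows by induction on $j$.

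*Step 3: multipliers.* Choose a test function $v$ equal to $1$ on $\Pi$ and supported where $A$ is invertible and $w\in[-2,2]^{m\times k}$. Define $v_\theta(g_\theta^\top\xi'g_\theta)=v(\xi')$, and let $V_\theta$ be the operator with multiplier $v_\theta$. The supports of the $v_\theta$ have bounded overlap, and the convolution kernels all have the same $L^1$ norm. Interpolation between $L^2$ and $L^\infty$ gives $\sum_\theta\|V_\theta F\|_q^q\ll\|F\|_q^q$. Since $u_\theta=u_\theta v_\theta$, the lemma follows from (5.6). ∎

The fourth lemma is the multiplier bound in general dimension. Near a singular frequency, the rescaling (5.4) raises the rank, which allows a descending induction.

**Lemma 5.4.** *Let $q\in[2,\infty)$. If (3.1) holds and $\delta>\delta_k(q)$ for all $k\in[d-1]$, then $|I_d+i\xi|^{-\alpha}$ is an $L^q$ multiplier.*

**Proof.** The assumptions say that $\gamma_k<(d-k)\alpha$ for all $k$. Fix $\eta\in(0,d\alpha)$ with $\gamma_k+3\eta\le(d-k)\alpha$ for all $k$.

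Call a pair $(Y,\xi)\in\overline\Omega\times\mathcal S^d$ *regular* if $\ker Y\cap\ker\xi=\{0\}$. This is equivalent to the invertibility of $Y+i\xi$, and it is unaffected by multiplying $Y$ by a positive number. For $m\in[d]$, consider the following statement.

$(\mathrm H_m)$ *For every compact set $\mathcal K$ of regular pairs with $\mathrm{rank}\,\xi\ge m$, there is a constant $C_{\mathcal K}$ such that*
$$\big\|\phi(\xi)\,|\varepsilon Y+i\xi|^{-\alpha}\big\|_{M_q}\le C_{\mathcal K}\,\varepsilon^{\eta-d\alpha}\,\|\phi\|_{C^{r(d)+1}}$$
*whenever $\varepsilon\in(0,1]$, $Y\in\Omega$, $\phi\in C_c^\infty(\mathcal S^d)$ and $\{Y\}\times\mathrm{supp}\,\phi\subseteq\mathcal K$.*

Statement $(\mathrm H_1)$ implies the lemma. Indeed, for a test function $\phi$ supported in an annulus and $j\ge0$,
$$\big\|\phi(2^{-j}\xi)|I_d+i\xi|^{-\alpha}\big\|_{M_q}=2^{-jd\alpha}\big\|\phi(\xi)|2^{-j}I_d+i\xi|^{-\alpha}\big\|_{M_q}\ll2^{-j\eta}.$$
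These bounds are summable, and the multiplier is smooth near the origin.

When $Z$ stays in a compact set of invertible matrices and $\mathrm{Re}\,Z\in\Omega$, the function $|Z|^{-\alpha}$ and each of its derivatives are bounded. This proves $(\mathrm H_d)$, because $\varepsilon Y+i\xi$ is then invertible for all $\varepsilon\in[0,1]$. Now assume $(\mathrm H_{m+1})$, and put $k=d-m$.

*Step 1: localization.* By compactness and a smooth partition of unity in $(Y,\xi)$, it suffices to prove the following for each regular pair $(Y_0,\xi_0)$ with $\mathrm{rank}\,\xi_0\ge m$. There is a test function $\phi_0$, equal to $1$ near $\xi_0$, such that
$$\big\|\phi_0(\xi)|\varepsilon Y+i\xi|^{-\alpha}\big\|_{M_q}\ll\varepsilon^{\eta-d\alpha}\tag{5.7}$$
uniformly over $\varepsilon\in(0,1]$ and over $Y\in\Omega$ near $Y_0$.

If $\mathrm{rank}\,\xi_0>m$, this follows from $(\mathrm H_{m+1})$. Otherwise, a congruence applied to both $Y$ and $\xi$ reduces matters to $\xi_0=\mathrm{diag}(J,0)$. Take $\tau$ from Lemma 5.3, and let
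$$E_w=\begin{pmatrix}-w\\I_k\end{pmatrix}.$$
The kernel of a matrix with coordinates $(A,w,\sigma)$ lies in the range of $E_w$, with equality when $\sigma=0$. Regularity therefore gives $E_0^\top Y_0E_0\succ0$. Choose the support of $\phi_0$ and a bounded neighborhood of $Y_0$ so small that, on them,
$$\|A-J\|\le\tau,\qquad w\in[-1/4,1/4]^{m\times k},\qquad\|\sigma\|\le1/2,\qquad E_w^\top YE_w\succeq c_0I_k$$
for some $c_0>0$.

*Step 2: decomposition.* Define the integer $L\ge0$ by $\tau^{L+1}<\varepsilon\le\tau^L$. Let $\omega$ be smooth, equal to $1$ on $\{\|\sigma\|\le1/2\}$, and supported in $\{\|\sigma\|\le1\}$. Put $\omega_L=\omega$, and $\omega_j=\omega-\omega(\cdot/\tau)$ for $j<L$. Let $\chi$ be a smooth function supported in $(-3/4,3/4)^{m\times k}$ whose integer translates sum to $1$. Then the multiplier in (5.7) equals $\sum_{j=0}^L\sum_{\theta\in\mathcal P_j}u_{j,\theta}$, where, with $t=\tau^j$,
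$$u_{j,\theta}(\xi)=\phi_0(\xi)\,\omega_j(\sigma/t)\,\chi\{(w-w_\theta)/\sqrt t\}\,|\varepsilon Y+i\xi|^{-\alpha}.$$
Each $u_{j,\theta}$ is supported in $\Pi_\theta$.

*Step 3: rescaling.* Put $Y'=t\,g_\theta^{-\top}Yg_\theta^{-1}$. By (5.4) and $|g_\theta|^2=t^k$,
$$u_{j,\theta}(g_\theta^\top\xi'g_\theta)=t^{-k\alpha}\,\phi_{j,\theta}(\xi')\,|(\varepsilon/t)Y'+i\xi'|^{-\alpha},\qquad\phi_{j,\theta}(\xi')=\phi_0(g_\theta^\top\xi'g_\theta)\,\omega_j(\sigma')\,\chi(w').$$
The matrices $g_\theta$ and $\sqrt t\,g_\theta^{-1}$ are uniformly bounded. Hence the $\phi_{j,\theta}$ are bounded in $C^{r(d)+1}$, and $Y'\preceq C_1I_d$ for a fixed $C_1$. Moreover, $g_\theta E_w=\sqrt t\,E_{w'}$, so $E_{w'}^\top Y'E_{w'}=E_w^\top YE_w$. Thus $\{Y'\}\times\mathrm{supp}\,\phi_{j,\theta}$ lies in the fixed compact set
$$\mathcal K'=\{(Y',\xi'):\ \xi'\in\Pi,\ \ 0\preceq Y'\preceq C_1I_d,\ \ E_{w'}^\top Y'E_{w'}\succeq c_0I_k\}.$$
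All pairs in $\mathcal K'$ are regular, because $\ker\xi'$ lies in the range of $E_{w'}$.

If $j<L$, then $\|\sigma'\|\ge\tau/2$ on the support of $\phi_{j,\theta}$. This condition defines a compact subset of $\mathcal K'$ on which $\mathrm{rank}\,\xi'\ge m+1$, so $(\mathrm H_{m+1})$ applies. If $j=L$, then $\varepsilon/t\in[\tau,1]$, and $(\varepsilon/t)Y'+i\xi'$ stays in a compact set of invertible matrices. In both cases,
$$\|u_{j,\theta}\|_{M_q}\ll t^{-k\alpha}(\varepsilon/t)^{\eta-d\alpha}=t^{m\alpha-\eta}\,\varepsilon^{\eta-d\alpha}.$$
By Lemma 5.3, the left-hand side of (5.7) is at most a constant times
$$\varepsilon^{\eta-d\alpha}\sum_{j=0}^L\tau^{j(m\alpha-\gamma_k-2\eta)}\le\frac{\varepsilon^{\eta-d\alpha}}{1-\tau^\eta}.$$
This proves $(\mathrm H_m)$. ∎

The fifth lemma removes condition (3.1) for $2\times2$ matrices.

**Lemma 5.5.** *Let $d=2$ and $q\in[2,\infty)$. If $\delta>\max(0,1-4/q)$, then $|I_2+i\xi|^{-\alpha}$ is an $L^q$ multiplier.*

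**Proof.** Let $\mathsf D=\sqrt{-\Delta}$ on $\mathbb R^2$. Theorem 1.2 of Guth et al. (2020) gives
$$\int_1^2\|e^{\pm is\mathsf D}v\|_q^q\,\mathrm ds\ll\|(1+\mathsf D^2)^{\alpha/2}v\|_q^q$$
for $q\ge4$ and $\alpha>1/2-2/q$. By interpolation with $q=2$, the estimate also holds for $2\le q\le4$ and $\alpha>0$.

Let $\mathcal J(y)=y^{1/2-\alpha}J_{\alpha-1/2}(y)$, where $J_{\alpha-1/2}$ is the Bessel function. Its asymptotic expansion gives $\mathcal J(y)=\mathcal J_0(y)+\sum_\pm e^{\pm iy}\mathcal J_\pm(y)$. Here $\mathcal J_0$ is an even test function, and the $\mathcal J_\pm$ are symbols of order $-\alpha$ that vanish near $0$. By Mikhlin's theorem, $\mathcal J_0(s\mathsf D)$ and $\mathcal J_\pm(s\mathsf D)(1+\mathsf D^2)^{\alpha/2}$ are bounded on $L^q(\mathbb R^2)$, uniformly in $s\in[1,2]$. After a dilation, one obtains
$$\frac1t\int_t^{2t}\|\mathcal J(s\mathsf D)v\|_q^q\,\mathrm ds\ll\|v\|_q^q,\qquad\text{uniformly in }t>0.\tag{5.8}$$

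Use the linear coordinates $x=\mathrm{tr}(\xi)/2$ and $z=((\xi_{11}-\xi_{22})/2,\ \xi_{12})$. The Laplace transform formula for Bessel functions gives
$$|I_2+i\xi|^{-\alpha}=\{(1+ix)^2+\|z\|^2\}^{-\alpha}=C_\alpha\int_0^\infty e^{-isx}\,\mathcal J(s\|z\|)\,s^{2\alpha-1}e^{-s}\,\mathrm ds.$$
The factor $e^{-isx}$ acts as a translation. Apply Minkowski's inequality, then Hölder's inequality in $s$, and then (5.8) on each two-dimensional slice. The part of the integral over $[2^l,2^{l+1}]$ is found to have multiplier norm $\ll2^{2\alpha l}\exp(-2^l)$. These bounds are summable over $l\in\mathbb Z$. ∎

## 6. Future directions

First, it is natural to conjecture that condition (3.1) can be dropped in every dimension. This is likely to be difficult, since $q_d(\delta)$ tends, as $\delta\downarrow0$, to the critical exponent $2d/(d-1)$ of the Bochner–Riesz problem in $\mathbb R^d$.

Second, Theorem 3.1 concerns only the finiteness of $\Lambda_p$. It is not known here whether, for $d\ge2$, any $p\ne2$ satisfies $\Lambda_p\le1$ for all pairs of bandwidths.

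Third, the results do not measure the effect at practical sample sizes. Since all estimates are bounded in $L^1$, large ratios in that norm involve estimates that are already close at the smaller bandwidth. The growth of the worst ratio with the number of observations remains to be determined.
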